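# SHARP LOWER BOUNDS FOR THE INERTIAL TSENG EXTRAGRADIENT ALGORITHM WITH ARBITRARY STEP SIZES ON AFFINE MONOTONE EQUATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much the inertial Tseng extragradient algorithm can gain if its Armijo-like rule is replaced by an arbitrary choice of nonnegative step sizes. We consider unconstrained affine monotone problems in real Hilbert spaces, with equal starting points. For a constant inertial parameter $0\le\alpha<\frac12$, the best worst-case residual after $N$ iterations has exact order $N^{-\rho(\alpha)}$, where $\rho(\alpha)=\frac2\pi\arccos\frac1{2\sqrt{1-\alpha}}$. For self-adjoint problems and $0\le\alpha<\frac13$, the exact order is $N^{-\sigma(\alpha)}$, where $\sigma(\alpha)$ is determined by a scalar equation. The exponent $\rho$ strictly decreases from $\frac23$, and $\sigma$ strictly increases from $\frac43$. Thus a fixed inertial parameter changes the optimal exponent, in opposite directions on the two classes. The lower bounds hold for every adaptive rule. The step sizes attaining them use $N$ and the Lipschitz constant.

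*2020 Mathematics Subject Classification.* 47H05, 65K15, 90C33.

*Key words and phrases.* Variational inequality problem, Tseng's extragradient method, inertial algorithm, step size rule, lower bound.

## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$ and let $A:H\to H$ be $L$-Lipschitz continuous. The variational inequality problem asks for $x^*\in C$ with
$$\langle Ax^*,x-x^*\rangle\ge0,\quad\forall x\in C.\tag{1.1}$$
For monotone $A$, it can be solved by the extragradient method of Korpelevich [1], or by the method of Tseng [2],
$$y_n=P_C(x_n-\lambda Ax_n),\qquad x_{n+1}=y_n-\lambda(Ay_n-Ax_n),\qquad 0<\lambda<1/L.$$
The two methods coincide when $C=H$. Thong and Hieu [3] studied Tseng's method with an Armijo-like rule, which does not use $L$. Luo and Tan [5] added an inertial term in the manner of Alvarez and Attouch [4], and proposed the following scheme for pseudo-monotone operators. We omit its stopping test.

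---
**Algorithm 1** ([5, Algorithm 2])

**Initialization:** Choose $\gamma>0$, $l\in(0,1)$, $\mu\in(0,\frac13]$, a nondecreasing sequence $\{\alpha_n\}\subset[0,\sqrt5-2]$, and $x_0,x_1\in H$.

**Step 1.** Put $w_n=x_n+\alpha_n(x_n-x_{n-1})$.

**Step 2.** Put $y_n=P_C(w_n-\lambda_nAw_n)$, where $\lambda_n$ is the first of $\gamma,\gamma l,\gamma l^2,\dots$ for which
$$\lambda_n\|Aw_n-Ay_n\|\le\mu\|w_n-y_n\|.\tag{1.2}$$
**Step 3.** Put $x_{n+1}=y_n-\lambda_n(Ay_n-Aw_n)$.

---

For related step size rules, the analysis of Boţ, Sedlmayer and Vuong [6] allows any $\alpha_n\equiv\alpha<\frac13$ if $\mu$ is small enough. Luo and Tan conclude from their experiments that inertia improves efficiency [5, Remark 4.4]. On their affine test problem, whose matrix has a positive semidefinite part and a skew-symmetric part, it multiplies the number of iterations by almost exactly $1-\alpha$ [5, Table 2]. This suggests two questions. How much could be gained from a better rule than (1.2)? With the best rule, is the effect of inertia still a constant factor?

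Without inertia, much is known. The extragradient method with a small constant step has residual $O(N^{-1/2})$ on monotone problems [7, 8], and steps in $(0,1/L)$ cannot improve this order [9]. With constant parameters, the sign of the momentum is known to matter on bilinear games [10]. Long steps accelerate the gradient method [11, 12].

The closest work is that of Wu, Zheng, Cai and Luo [13], on unconstrained biaffine games without inertia. They show that power-law step sizes give the rate $O(N^{-2/3+\varepsilon})$, and that every schedule has worst-case residual $\Omega(N^{-2/3-\varepsilon})$. We take from [13] the use of power laws both for the steps and for the hard spectrum, and the reduction to a Mellin integral. Their argument relies on the error polynomial being a product of one-step factors, whose order is irrelevant. With inertia the steps interact, and this is no longer true.

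In this paper we answer both questions for $C=H$, affine monotone $A$ and $x_0=x_1$. The results are as follows, with $\alpha_n\equiv\alpha$.

- For $0\le\alpha<\frac12$, the optimal worst-case residual has exact order $N^{-\rho(\alpha)}$ (Theorem 3.4), where
$$\rho(\alpha)=\frac2\pi\arccos\frac1{2\sqrt{1-\alpha}}.\tag{1.3}$$
Hence any positive inertia in this range makes the best attainable rate polynomially worse.
- For self-adjoint problems and $0\le\alpha<\frac13$, the exact order is $N^{-\sigma(\alpha)}$, with $\sigma$ strictly increasing (Theorem 3.7). For condition number $\kappa$ and small $\varepsilon$, the optimal number of iterations to reach relative error $\varepsilon$ has order $\kappa^{1/\sigma(\alpha)}\log(1/\varepsilon)$. Here inertia gives a polynomial gain.
- For a fixed $l$, the worst-case residual of Algorithm 1 on these two classes is at least of order $N^{-1/2}$ and $N^{-1}$, respectively, however $\gamma$ is tuned (Proposition 3.8).

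Each lower bound in the two theorems is proved on one matrix, of order at most $2N+2$, for all step sizes at once. It therefore applies to adaptive and randomized rules, even if they know the solution. It also applies to the class of pseudo-monotone Lipschitz problems, which contains these examples. The main point of the proofs is that the interaction between steps can be controlled exactly. On the imaginary axis it is best to isolate the steps from one another. On the positive axis it is best to vary them slowly.

Section 2 collects the tools, Section 3 contains the results and their proofs, and Section 4 gives numerical values of the exponents.

## 2. Preliminaries

We write $\log^+t=\max\{\log t,0\}$ and $[t]_+=\max\{t,0\}$. The letters $c,K$ denote positive constants which may change from line to line. In Section 3 they depend only on $\alpha$ unless we say otherwise. Put $D=\{z\in\mathbb C:|z|\le1,\ \operatorname{Re}z\ge0\}$.

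**Definition 2.1.** $\mathcal M$ is the class of linear operators $A$ on real Hilbert spaces with $\|A\|\le1$ and $\langle Ax,x\rangle\ge0$ for all $x$. $\mathcal S$ is the class of self-adjoint members of $\mathcal M$.

After a translation and a scaling, a solvable affine monotone problem (1.1) with $C=H$ becomes $Ax=0$ with $A\in\mathcal M$. For the original problem, the residual bounds below are multiplied by $L\|x_1-x^*\|$.

**Lemma 2.2.** [15] *If $B$ is a bounded operator on a complex Hilbert space and $P$ is a polynomial, then $\|P(B)\|$ is at most $1+\sqrt2$ times the supremum of $|P|$ over the numerical range of $B$.*

By complexification, $\|P(A)\|\le(1+\sqrt2)\max_D|P|$ for $A\in\mathcal M$ and real $P$.

We use two elementary facts. First, for $\xi\in\mathbb C\setminus(-\infty,0]$,
$$\int_0^\infty\psi(\xi t)\,t^{-s-1}dt=\xi^s\int_0^\infty\psi(t)\,t^{-s-1}dt\tag{2.1}$$
in each of the following cases:

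- $\psi(t)=\log(1+t)$ and $0<s<1$;
- $\psi(t)=t-\log(1+t)$ and $1<s<2$;
- $\psi(t)=\log(1+t^2)$, $0<s<2$ and $\operatorname{Re}\xi>0$.

Indeed, both sides are analytic in $\xi$ and agree for $\xi>0$. Second, if $h$ is negative on $(0,t_0)$ and positive on $(t_0,\infty)$, and $h(t)t^{-s-1}$ is integrable, then
$$\int_0^\infty h(t)t^{-s-1}dt\ge0\quad\Longrightarrow\quad\int_\lambda^\infty h(t)t^{-s-1}dt>0,\quad\forall\lambda>0.\tag{2.2}$$

The next lemma turns an integral inequality into a hard problem.

**Lemma 2.3.** *Let $\iota\in\{1,i\}$, $s>0$ and $0<m\le\frac12$. Let $W$ be a probability density on $(0,\infty)$ with $W(t)\le K_0\min\{1,t^{-s-1}\}$. Let $\mathcal P$ be a set of nonzero real polynomials of degree at most $2N$ such that*
$$\int_0^\infty\log|P(\iota mt)|\,W(t)\,dt\ge-K_0,\quad\forall P\in\mathcal P.$$
*Then there are a real matrix $A$ of order at most $2N+2$ with $\|A\|\le1$ and a unit vector $v$ such that*
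$$\|P(A)v\|\ge ce^{-KNm^s},\qquad\|AP(A)v\|\ge cme^{-KNm^s},\quad\forall P\in\mathcal P,$$
*where $c,K$ depend only on $s,K_0$. If $\iota=i$, then $A$ is skew-symmetric. If $\iota=1$ and $W=0$ on $(0,1)$, then $A$ is symmetric with spectrum in $[m,1]$.*

*Proof.* Let $X$ have density $W$. Let $\nu$ be the law of the variable which equals $mX$ if $mX\le1$, and is uniform on $[\frac12,1]$ otherwise.

The function $\zeta\mapsto2\int_{1/2}^1\log|u-\zeta|\,du$ is continuous on $\mathbb C$ and equals $\log|\zeta|+o(1)$ at infinity. So it is at least $\log(c_0(1+|\zeta|))$ for an absolute $c_0\in(0,1)$. Also $|t-\zeta|\le t(1+|\zeta|)$ for $t\ge1$. Factoring $P$, we get
$$\log|P(\iota t)|\le2\int_{1/2}^1\log|P(\iota u)|\,du+2N\log(t/c_0),\quad t\ge1.$$
Therefore
$$\int\log|P(\iota t)|\,d\nu\ge-K_0-2N\int_{1/m}^\infty\log(mt/c_0)\,W(t)\,dt\ge-K_0-KNm^s.$$
Moreover, $\int\log(t/m)\,d\nu\ge\int_0^1W(t)\log t\,dt\ge-K_0$.

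Regard $L^2(\nu;\mathbb C)$ as a real Hilbert space. Let $B$ be multiplication by $\iota t$ and let $v\equiv1$. Jensen's inequality gives both estimates with $B$ in place of $A$. Finally, let $A$ be the compression of $B$ to the real span of $v,Bv,\dots,B^{2N+1}v$. Then $A^kv=B^kv$ for $k\le2N+1$. Compression preserves the norm bound, symmetry, skew-symmetry and the inequality $B\ge mI$. □

**Lemma 2.4.** *Let $0<s<k$. Let $g$ be continuous on $[0,\infty)$, first decreasing and then increasing, with $g(t)=O(t^k)$ at $0$ and $g(t)=2\log t+O(1)$ at infinity. Suppose that $\int_0^\infty g(t)t^{-s-1}dt=0$. Then, for integers $1\le I\le J$ and $0<t\le1$,*
$$\sum_{j=I+1}^Jg\big(t(J/j)^{1/s}\big)\le K+KJt^k-I\inf\{g(x):x\ge t(J/I)^{1/s}\},$$
*where $K$ depends only on $g,s,k$. For $I=1$, the infimum is at least $2\log^+(tJ^{1/s})-K$.*

*Proof.* Put $G(x)=g(t(J/x)^{1/s})$. A change of variable gives $\int_0^\infty G=0$. The function $G$ decreases to $\min g$ and then increases to $0$, so its total increase is $|\min g|$. Comparing $G(j)$ with $\int_{j-1}^jG$, we obtain
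$$\sum_{j=I+1}^JG(j)\le|\min g|+\int_I^JG=|\min g|-\int_0^IG-\int_J^\infty G.$$
The integral $\int_0^IG$ is at least $I$ times the stated infimum. Also $|\int_J^\infty G|\le Kt^k\int_J^\infty(J/x)^{k/s}dx\le KJt^k$. The last assertion follows from $g(x)\ge2\log^+x-K$. □

## 3. Main Results

We study Algorithm 1 for $C=H$ with the rule (1.2) removed.

---
**Algorithm 2**

**Initialization:** Take $x_0=x_1\in H$.

**Step 1.** Put $w_n=x_n+\alpha_n(x_n-x_{n-1})$.

**Step 2.** Choose any $\lambda_n\ge0$ and put $y_n=w_n-\lambda_nAw_n$.

**Step 3.** Put $x_{n+1}=y_n-\lambda_n(Ay_n-Aw_n)$.

---

Let $T(z)=1-z+z^2$ and $T_n=T(\lambda_nz)$. For linear $A$ we have $x_n=p_n(A)x_1$, where
$$p_0=p_1=1,\qquad p_{n+1}=T_n\big(p_n+\alpha_n(p_n-p_{n-1})\big).\tag{3.1}$$
Thus $\deg p_{n+1}\le2n$. As long as no denominator vanishes, (3.1) is equivalent to
$$p_{n+1}=T_n\omega_np_n,\qquad\omega_1=1,\qquad\omega_{n+1}=1+\alpha_{n+1}-\frac{\alpha_{n+1}}{T_n\omega_n}.\tag{3.2}$$
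For $0\le\alpha<\frac12$ put
$$\Gamma=\frac1{1-\alpha}\in[1,2),\qquad\theta=\arccos\frac{\sqrt\Gamma}2\in\Big(\frac\pi4,\frac\pi3\Big],\qquad\xi=\sqrt\Gamma e^{i\theta},$$
$$Q(z)=1-\Gamma z+\Gamma z^2=(1-\xi z)(1-\bar\xi z).$$
The polynomial $Q$ describes the total effect of one step whose momentum is allowed to die out. Note that $\rho(\alpha)=2\theta/\pi$.

### 3.1. Monotone operators

In this subsection $s=1/\rho(\alpha)\in[\frac32,2)$, so that $\operatorname{Re}\xi^s=0$. The first lemma uses the argument of the parabola theorem for continued fractions [14].

**Lemma 3.1.** *If all $\alpha_n\in[0,\frac12]$, then $p_n$ has no zeros in the half-plane $\operatorname{Re}z\le0$.*

*Proof.* The function $1/T$ is analytic in this half-plane and vanishes at infinity. On its boundary,
$$|T(it)|^2=1-t^2+t^4\ge\frac34,\qquad\operatorname{Re}\frac1{T(it)}=\frac{1-t^2}{1-t^2+t^4}\le1.$$
By the maximum principle, $|1/T_n|+\operatorname{Re}(1/T_n)\le\frac2{\sqrt3}+1<\frac94$.

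Suppose that $\operatorname{Re}\omega_n\ge\frac34$, which is true for $n=1$. Then $|1/\omega_n-\frac23|\le\frac23$, so $\operatorname{Re}\frac1{T_n\omega_n}\le\frac23\cdot\frac94=\frac32$. Hence $\operatorname{Re}\omega_{n+1}\ge1-\frac12\alpha_{n+1}\ge\frac34$. The conclusion follows from (3.2). □

Fix $N$ and define $\Gamma_N=1$ and $\Gamma_n=1+\alpha_{n+1}\Gamma_{n+1}$ for $1\le n<N$. If all $\alpha_n\in[0,\frac12]$, then $1\le\Gamma_n\le2$. Write $f_G(x)=\log(1+Gx+Gx^2)$.

**Lemma 3.2.** *If all $\alpha_n\in[0,\frac12]$, then for $u\ge0$,*
$$\sum_{n=1}^N\frac{\Gamma_n}{18}\log(1+18\lambda_nu)\le\log p_{N+1}(-u)\le\sum_{n=1}^Nf_{\Gamma_n}(\lambda_nu).$$

*Proof.* At $z=-u$ we have $T_n\ge1$, so $p_n\ge1$ and $d_n=p_n-p_{n-1}\ge0$. Put $\zeta_n=p_n+\alpha_n\Gamma_nd_n$ for $n\le N$, and $\zeta_{N+1}=p_{N+1}$. Then
$$\zeta_{n+1}=p_n+\Gamma_nd_{n+1}=\zeta_n+\Gamma_n(T_n-1)(p_n+\alpha_nd_n)\le\big(1+\Gamma_n(T_n-1)\big)\zeta_n.$$
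Since $\zeta_1=1$, this proves the upper bound.

For the lower bound, put $\tau_n=\log T_n$, $\ell_n=\log(p_{n+1}/p_n)$ and $\ell_0=0$. By (3.2),
$$\ell_n=\tau_n+\varphi_n(\ell_{n-1}),\qquad\varphi_n(\ell)=\log(1+\alpha_n-\alpha_ne^{-\ell}).$$
On $[0,\infty)$ the function $\varphi_n$ is nondecreasing, $\varphi_n(0)=0$, $\varphi_n'(0)=\alpha_n$ and $-1\le\varphi_n''\le0$. Thus $\alpha_n\ell-\frac12\ell^2\le\varphi_n(\ell)\le\alpha_n\ell$.

Let $\hat\ell_n$ solve the same recursion with $\hat\tau_n=\min\{\tau_n,\frac1{16}\}$ in place of $\tau_n$. By induction, $\ell_n\ge\hat\ell_n+\tau_n-\hat\tau_n$. From $0\le\hat\ell_n\le\hat\tau_n+\frac12\hat\ell_{n-1}$ we get $\sum\hat\ell_n^2\le4\sum\hat\tau_n^2$, where all sums run over $1\le n\le N$. Summation by parts now gives
$$\sum\hat\ell_n=\sum\Gamma_n(\hat\ell_n-\alpha_n\hat\ell_{n-1})\ge\sum\Gamma_n\hat\tau_n-4\sum\hat\tau_n^2.$$
Using $1\le\Gamma_n\le2$, we conclude that
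$$\log p_{N+1}(-u)\ge\sum\Gamma_n\Big(\hat\tau_n-4\hat\tau_n^2+\frac{\tau_n-\hat\tau_n}2\Big)=\sum\Gamma_n\chi(\tau_n),$$
where $\chi(\tau)=\int_0^\tau\max\{1-8v,\frac12\}\,dv$. Finally, $\tau_n\ge\log(1+\lambda_nu)$, and for $x\ge0$,
$$\frac d{dx}\chi(\log(1+x))\ge\frac{\max\{1-8x,\frac12\}}{1+x}\ge\frac1{1+18x}.$$
Integration in $x$ completes the proof. □

**Lemma 3.3.** *Let $0\le\alpha<\frac12$. There is a probability density $W$ on $(0,\infty)$, depending only on $\alpha$ and satisfying $W(t)\le K\min\{1,t^{-s-1}\}$, with the following property. If $n_0\ge0$ is an integer, all $\alpha_n\in[0,\frac12]$, and $\alpha_n\ge\alpha$ for $n>n_0$, then*
$$\int_0^\infty\log|p_{N+1}(it)|\,W(t)\,dt\ge-K(n_0+1)$$
*for every $N$ and all $\lambda_1,\dots,\lambda_N\ge0$.*

*Proof.* **Step 1: a scalar inequality.** For $G\in[1,2]$, $\lambda\ge0$ and $R\ge2$, define
$$B_G(\lambda)=(s-1)\int_1^\infty f_G(\lambda u)u^{-s-1}du,\qquad\Delta(G,\lambda)=GR\log\Big(1+\frac\lambda R\Big)-B_G(\lambda).$$
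We claim that there are $\lambda_0$ and $R$, depending only on $\alpha$, such that
$$\Delta(G,\lambda)\ge-\lambda_0[\Gamma-G]_+.\tag{3.3}$$
Since $f_G(x)\le3\log(1+x)$, we have $B_G(\lambda)\le\frac32\log(1+\lambda)+\frac34$. Also $GR\log(1+\lambda/R)\ge2\log(1+\lambda/2)$. Hence there is $\lambda_0>0$, independent of $G$ and $R$, such that $\Delta\ge0$ for $\lambda\ge\lambda_0$.

Now let $0<\lambda\le\lambda_0$. Put $h(x)=\Gamma x-f_\Gamma(x)=2\operatorname{Re}\big(\xi x-\log(1+\xi x)\big)$. By (2.1), $\int_0^\infty h(x)x^{-s-1}dx=0$. Moreover,
$$h'(x)=\frac{\Gamma x(\Gamma-2+\Gamma x)}{1+\Gamma x+\Gamma x^2},$$
so $h$ is first negative and then positive. By (2.2),
$$\Gamma\lambda-B_\Gamma(\lambda)=(s-1)\lambda^s\int_\lambda^\infty h(x)x^{-s-1}dx=-(s-1)\lambda^s\int_0^\lambda h(x)x^{-s-1}dx>0.$$
Since $h(x)\sim-\frac12\Gamma(2-\Gamma)x^2$ at $0$, this expression is at least $c_1\lambda^2$ on $(0,\lambda_0]$ for some $c_1>0$. Take $R=\max\{2,1/c_1\}$. Then $\Delta(\Gamma,\lambda)\ge(c_1-1/R)\lambda^2\ge0$.

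If $G\ge\Gamma$, concavity in $G$ gives $B_G/G\le B_\Gamma/\Gamma$, and so $\Delta(G,\lambda)\ge0$. If $G<\Gamma$, then $B_G\le B_\Gamma$, and so $\Delta(G,\lambda)\ge-(\Gamma-G)\lambda_0$. This proves (3.3).

**Step 2: passage to the imaginary axis.** Put $\eta=1/(18R)$ and
$$W_0(t)=\frac{2(s-1)}\pi\int_1^\infty\Big(\frac1{t^2+\eta^2}-\frac1{t^2+u^2}\Big)u^{-s}du.$$
This function is positive and bounded. The bracket is at most $u^2/(t^2(t^2+u^2))$, so $W_0(t)\le Kt^{-s-1}$.

Let $F(u)=\log p_{N+1}(-u)$. By Lemma 3.1, Poisson's formula in the left half-plane applies to each linear factor of $p_{N+1}$. It gives
$$\frac{F(u)}u=\frac2\pi\int_0^\infty\frac{\log|p_{N+1}(it)|}{t^2+u^2}\,dt,\quad u>0.$$
By Fubini's theorem and the two bounds of Lemma 3.2,
$$\int_0^\infty\log|p_{N+1}(it)|\,W_0(t)\,dt=\frac{F(\eta)}\eta-(s-1)\int_1^\infty F(u)u^{-s-1}du\ge\sum_{n=1}^N\Delta(\Gamma_n,\lambda_n).$$
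For $n\ge n_0$ we have $\Gamma_n\ge\Gamma(1-\alpha^{N-n+1})$, and $\Gamma-\Gamma_n\le1$ for every $n$. Thus $\sum_n[\Gamma-\Gamma_n]_+\le n_0+2$. Apply (3.3) and take $W=W_0/\int W_0$. □

**Theorem 3.4.** *Let $0\le\alpha<\frac12$ and $N\ge1$.*

(i) *Let $n_0\ge0$. There are a skew-symmetric matrix $A\in\mathcal M$ of order at most $2N+2$ and a unit vector $x_1$ such that Algorithm 2 satisfies*
$$\min_{1\le n\le N+1}\|Ax_n\|\ge cN^{-\rho(\alpha)}$$
*for all $\lambda_n\ge0$ and all $\alpha_n\in[0,\frac12]$ with $\alpha_n\ge\alpha$ for $n>n_0$. Here $c>0$ depends only on $\alpha$ and $n_0$.*

(ii) *There are $\lambda_1,\dots,\lambda_N>0$, depending only on $\alpha$ and $N$, such that Algorithm 2 with $\alpha_n\equiv\alpha$ satisfies*
$$\|Ax_{N+1}\|\le KN^{-\rho(\alpha)}\|x_1\|,\quad\forall A\in\mathcal M,\ \forall x_1.$$

*Proof.* (i) Let $\mathcal P$ consist of all polynomials $p_1,\dots,p_{N+1}$ arising from such parameters. Replacing $z$ by $mz$ amounts to replacing each $\lambda_n$ by $m\lambda_n$. Therefore Lemma 3.3 gives the hypothesis of Lemma 2.3 with $\iota=i$, for every $m$. Take $m=\frac12N^{-1/s}$.

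(ii) We allow zero steps at first. Put $e(v)=v^2-v$ and $b(v)=\max\{|Q(v)|,\frac12\}$. There is $K_1\ge1$ with
$$|e(v)|\le K_1|v|\,b(v),\qquad1+|e(v)|\le K_1b(v),\quad\forall v\in\mathbb C.$$
Put $a=\Gamma-\Gamma^2/2\in(0,\frac12]$. For small $v$ with $x=\operatorname{Re}v\ge0$,
$$\log|Q(v)|=-\Gamma x+2ax^2-a|v|^2+O(|v|^3)\le-a|v|^2+O(|v|^3).$$
So we can fix $\lambda_*>0$ and $c_2\in(0,1)$ with $b(\lambda_*z)\le e^{-2c_2|z|^2}$ on $D$. Put $\varepsilon=c_2/K_1$.

*Isolated steps.* Fix $z\in D$, and put $d_n=p_n-p_{n-1}$ and $\zeta_n=p_n+\alpha\Gamma d_n$. With $v=\lambda_nz$, (3.1) reads
$$\zeta_{n+1}=Q(v)\zeta_n-\alpha^2\Gamma^2e(v)d_n,\qquad d_{n+1}=e(v)\zeta_n+\big(\alpha-\alpha^2\Gamma e(v)\big)d_n.$$
Here $\alpha\Gamma\le1$. A zero step leaves $\zeta$ unchanged and multiplies $d$ by $\alpha<\frac12$.

A *$\lambda$-block* consists of $k$ zero steps, one step $\lambda$, and $k$ more zero steps, where $k=\lceil\log_2((1+\lambda)/\varepsilon)\rceil$. Suppose that $|\zeta|\le U$ and $|d|\le|z|U$ before the block. The first zero steps give $|d|\le\varepsilon|z|U/(1+\lambda)$. After the step $\lambda$, with $b=b(\lambda z)$,
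$$|\zeta|\le(1+c_2|z|^2)\,bU,\qquad|d|\le K_1(1+\lambda)|z|\,bU.$$
The last zero steps give $|d|\le|z|\,bU$. Thus the two hypotheses hold after the block, with $U$ replaced by $e^{c_2|z|^2}b(\lambda z)U$. Initially they hold with $U=1$.

*The schedule.* Given $J\ge1$, use one $(J/j)^{1/s}$-block for each $j=2,\dots,J$, and $k_0J$ blocks with step $\lambda_*$. The integer $k_0$ is chosen below and depends only on $\alpha$. Since $\sum_{j\le J}\log(J/j)\le J$, this takes at most $K_2J$ iterations, for a constant $K_2$. The final polynomial $P$ satisfies
$$\log|P(z)|\le\log2+\sum_{j=2}^J\log b\big((J/j)^{1/s}z\big)+(1-c_2k_0)J|z|^2,\quad z\in D.\tag{3.4}$$

On the imaginary axis,
$$|Q(it)|^2=1-\Gamma(2-\Gamma)t^2+\Gamma^2t^4=|1+\xi^2t^2|^2\ge\tfrac34.$$
Hence $g(t)=\log b(it)=\log|1+\xi^2t^2|$ satisfies the hypotheses of Lemma 2.4 with $k=2$; its integral vanishes by (2.1). For $z=\pm it$ with $0<t\le1$, the sum in (3.4) is therefore at most $K+KJt^2-2\log^+(tJ^{1/s})$. For $|z|=1$ it is at most $KJ$, because $b(v)\le K(1+|v|^2)$.

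Choose $k_0$ so large that the last term of (3.4) absorbs $KJ|z|^2$ with $J|z|^2$ to spare. Then $|zP(z)|\le KJ^{-1/s}$ on $\partial D$, and hence on $D$.

For $N\ge K_2$, take $J=\lfloor N/K_2\rfloor$ and insert zero steps at the beginning to reach $N$ iterations. For $N<K_2$, take only zero steps. In both cases $\max_D|zp_{N+1}(z)|\le KN^{-1/s}$. By continuity, the zero steps can be replaced by small positive ones at the cost of doubling $K$. Lemma 2.2 completes the proof. □

### 3.2. Self-adjoint operators

For real $t$ we have $T(t)\ge\frac34$. For $0\le a<\frac13$ and $\tau\ge\frac34$, define
$$o_a(\tau)=\frac{1+a+\sqrt{(1+a)^2-4a/\tau}}2,\qquad r_a(\tau)=\tau\,o_a(\tau),\qquad g_a(t)=\log r_a(T(t)).$$
The radicand is at least $(1-3a)^2>0$. So $o_a$ is nondecreasing, takes values in $[1-a,1+a]$, and $o_a(1)=1$. It is the larger fixed point of $\omega\mapsto1+a-a/(\tau\omega)$, and $r=r_a(\tau)$ solves
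$$r^2=\tau\big((1+a)r-a\big).\tag{3.5}$$
The function $g_a$ decreases on $[0,\frac12]$ and increases afterwards. It is negative on $(0,1)$ and positive on $(1,\infty)$. Also $g_a(t)\sim-t/(1-a)$ at $0$, and $g_a(t)=2\log t+O(1)$ at infinity.

**Lemma 3.5.** *For $0\le\alpha<\frac13$, there is a unique $\sigma(\alpha)>1$ such that*
$$\int_0^\infty g_\alpha(t)\,t^{-1-1/\sigma(\alpha)}dt=0.\tag{3.6}$$
*The function $\sigma$ is strictly increasing, $\sigma(0)=\frac43$, and $\sigma(\alpha)\ge2-\rho(\alpha)$. The integral in (3.6) is nonnegative if $g_\alpha$ is replaced by $g_a$ with $0\le a\le\alpha$.*

*Proof.* Put $\Phi(a,s)=\int_0^\infty g_a(t)t^{-s-1}dt$ for $0<s<1$. Since $g_a(t)\log t>0$ for $t\ne1$, $\Phi$ is strictly decreasing in $s$. It tends to $+\infty$ as $s\to0$ and to $-\infty$ as $s\to1$. This gives existence and uniqueness.

Differentiation of (3.5) gives, for $r\neq1$,
$$\frac{\partial\log r}{\partial a}=\frac{r-1}{(1-a)r+2a(r-1)}\le\frac{r-1}{(1-a)r}<\frac{\log r}{1-a}.$$
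The first denominator is positive because $r$ is the larger of two distinct roots. Thus $(1-a)\Phi(a,s)$ is strictly decreasing in $a$. This proves the monotonicity of $\sigma$ and the last assertion.

By (3.5) with $a=\alpha$,
$$1+\Gamma(\tau-1)-r=\frac{\Gamma\alpha^2(r-1)^2}{(1+\alpha)r-\alpha}\ge0.$$
Hence $g_\alpha\le\log Q$, with equality if $\alpha=0$. By (2.1), $\int_0^\infty t^{-s-1}\log Q(t)\,dt$ is a positive multiple of $\cos(s(\pi-\theta))$. It vanishes at $s=1/(2-\rho(\alpha))$, which proves the remaining claims. □

The next lemma shows that, up to a constant factor, no ordering of the steps is better than a monotone one.

**Lemma 3.6.** *Let $0\le\alpha<\frac13$ and $t\ge0$.*

(i) *If $\{\alpha_n\}\subset[0,\alpha]$ is nondecreasing, then $p_{N+1}(t)>0$ and*
$$\log p_{N+1}(t)\ge\sum_{n=1}^Ng_{\alpha_{n+1}}(\lambda_nt)-K.$$

(ii) *If $\alpha_n\equiv\alpha$ and $\{\lambda_n\}$ is nondecreasing, then*
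$$\log p_{N+1}(t)\le\sum_{n=1}^Ng_\alpha(\lambda_nt)+K.$$

*Proof.* By induction in (3.2), $T_n\omega_n\ge\frac12$ and $1-\alpha_n\le\omega_n\le1+\alpha_n$. Put $o_n=o_{\alpha_{n+1}}(T_n)$. Since $p_{N+1}=\prod T_n\omega_n$, we have to compare $\prod\omega_n$ with $\prod o_n$.

(i) Write $a=\alpha_{n+1}$. Substituting $a/T_n=o_n(1+a-o_n)$ into (3.2), we obtain the identity
$$\omega_n^2(2\omega_{n+1}-1-a)=o_n^2(2\omega_n-1-a)+(1+a)(\omega_n-o_n)^2.$$
Put $E_n=2\omega_n-1-\alpha_n$. We have $2\omega_n-1-a=E_n-(\alpha_{n+1}-\alpha_n)\ge1-3\alpha>0$. Therefore
$$\omega_n^2E_{n+1}\ge o_n^2E_n\exp\Big(-\frac{\alpha_{n+1}-\alpha_n}{1-3\alpha}\Big).$$
Multiply these inequalities, and use $E_1\ge\frac23$ and $E_{N+1}\le\frac43$. This gives $\prod\omega_n^2\ge\frac12e^{-\alpha/(1-3\alpha)}\prod o_n^2$.

(ii) On $[1-\alpha,\infty)$, the map $\omega\mapsto1+\alpha-\alpha/(T_n\omega)$ has Lipschitz constant at most $q=4\alpha/(3(1-\alpha)^2)<1$. Hence
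$$|\omega_{n+1}-o_{n+1}|\le q|\omega_n-o_n|+|o_{n+1}-o_n|.$$
The sequence $\{T_n\}$ is first nonincreasing and then nondecreasing, and so is $\{o_n\}$. Thus $\sum|o_{n+1}-o_n|\le4\alpha$. As $|\omega_1-o_1|\le\alpha$, we get $\sum|\omega_n-o_n|\le5\alpha/(1-q)$. Since $o_n\ge\frac23$, this yields $\prod\omega_n\le K\prod o_n$. □

**Theorem 3.7.** *Let $0\le\alpha<\frac13$, $\sigma=\sigma(\alpha)$, $N\ge1$ and $\kappa\ge2$.*

(i) *There are $A\in\mathcal S$ of order at most $2N+2$ and a unit vector $x_1$ such that Algorithm 2 satisfies*
$$\min_{1\le n\le N+1}\|Ax_n\|\ge cN^{-\sigma}$$
*for all $\lambda_n\ge0$ and all nondecreasing $\{\alpha_n\}\subset[0,\alpha]$. There is also such a pair, with the spectrum of $A$ in $[1/\kappa,1]$, for which*
$$\min_{1\le n\le N+1}\|x_n\|\ge c\exp(-KN\kappa^{-1/\sigma}).$$

(ii) *Let $\alpha_n\equiv\alpha$. There are positive step sizes, depending only on $\alpha,N$, such that*
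$$\|Ax_{N+1}\|\le KN^{-\sigma}\|x_1\|,\quad\forall A\in\mathcal S,\ \forall x_1.$$
*There are also positive step sizes, depending only on $\alpha,N,\kappa$, such that*
$$\|x_{N+1}\|\le K\exp(-cN\kappa^{-1/\sigma})\|x_1\|$$
*for all $x_1$ and all $A\in\mathcal S$ with spectrum in $[1/\kappa,1]$.*

*Proof.* Put $s=1/\sigma$.

(i) Let $W(t)=st^{-s-1}$ for $t\ge1$ and $W(t)=0$ for $t<1$. By Lemma 3.5 and (2.2),
$$\int_0^\infty g_a(\lambda t)W(t)\,dt=s\lambda^s\int_\lambda^\infty g_a(t)t^{-s-1}dt\ge0,\quad0\le a\le\alpha,\ \lambda>0.$$
For $\lambda=0$ the left side is zero. By Lemma 3.6(i), $\int\log p_n(mt)\,W(t)\,dt\ge-K$ for all $n$ and all $m>0$. Apply Lemma 2.3 with $\iota=1$, first with $m=\frac12N^{-\sigma}$ and then with $m=1/\kappa$.

(ii) We have $g_\alpha(t/2)\le-ct$ on $[0,1]$. Given $1\le I\le J$, take at least $k_0J$ steps equal to $\frac12$, followed by the steps $(J/j)^{1/s}$ for $j=J,J-1,\dots,I+1$. This sequence is nondecreasing. Apply Lemma 3.6(ii), and Lemma 2.4 with $k=1$. If $k_0=k_0(\alpha)$ is large, the short steps absorb the term $KJt$, and
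$$\log p_{N+1}(t)\le K-I\inf\{g_\alpha(x):x\ge t(J/I)^{1/s}\},\quad0<t\le1.$$
Such a schedule of length $N$ exists with $J=\lfloor N/(k_0+1)\rfloor$, provided that $J\ge1$.

The choice $I=1$ gives $t\,p_{N+1}(t)\le KJ^{-1/s}$ on $[0,1]$. The choice $I=\lfloor J(2\kappa)^{-s}\rfloor$, if it is positive, gives $p_{N+1}(t)\le Ke^{-Ig_\alpha(2)}$ on $[1/\kappa,1]$, where $g_\alpha(2)>0$. The spectral theorem now gives the two estimates.

If $J=0$, or $I=0$ in the second case, then $N$, respectively $N\kappa^{-s}$, is bounded by a constant. It then suffices to take all steps equal to $\frac12$, for which $0<p_{N+1}\le K$ on $[0,1]$. □

### 3.3. The Armijo-like rule

The rule (1.2) permits long steps when $\gamma$ is large. Nevertheless, it reaches neither of the optimal orders.

**Proposition 3.8.** *Let $l\in(0,1)$ and $N\ge1$. There are a skew-symmetric $A\in\mathcal M$ of order $4$ and a unit vector $x_0=x_1$ such that Algorithm 1 with $C=H$ satisfies $\|Ax_{N+1}\|\ge c\,lN^{-1/2}$ for all $\gamma>0$, $\mu\in(0,1)$ and $\{\alpha_n\}\subset[0,\frac13]$. The same holds with some $A\in\mathcal S$ of order $2$ and the bound $c\,lN^{-1}$. The constant $c>0$ is absolute.*

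*Proof.* Take $A=\iota\operatorname{diag}(m,1)$ with $0<m\le\frac12$, acting on $\mathbb C^2=\mathbb R^4$ if $\iota=i$, and on $\mathbb R^2$ if $\iota=1$. Let $x_1=(1,m)/\sqrt{1+m^2}$. On both axes $|T|\ge\frac34$, so (3.2) gives $\frac23\le|\omega_n|\le2$ by induction. In each coordinate, $w_{n+1}=\omega_{n+1}T_nw_n$.

Let $\beta_n$ be the modulus of the second coordinate of $Aw_n$ divided by that of the first. Then $\beta_1=1$, and a trial step $\lambda$ passes (1.2) exactly when
$$\lambda\le\Lambda(\beta_n),\qquad\Lambda(\beta)=\mu\sqrt{\frac{1+\beta^2}{m^2+\beta^2}}.$$
The function $\Lambda$ is decreasing, $\Lambda\le1/m$, and $\Lambda(\beta/4)\le4\Lambda(\beta)$. Since $\lambda_nm\le1$, we have $|T(\iota\lambda_nm)|\le1$, and so $\beta_{n+1}\ge\frac13|T(\iota\lambda_n)|\beta_n$. Thus $\beta_{n+1}\ge\beta_n/4$ always, and $\beta_{n+1}\ge\beta_n$ if $\lambda_n\ge2$.

We claim that $\lambda_n\le8/l$. This is clear if $\gamma\le2$. Otherwise we prove $\Lambda(\beta_n)\le8/l$ by induction, starting from $\Lambda(1)\le\sqrt2$. If $\lambda_n\ge2$, then $\Lambda(\beta_{n+1})\le\Lambda(\beta_n)$. If $\lambda_n<2$, then the trial $\lambda_n/l$ was rejected, so $\Lambda(\beta_n)<2/l$ and $\Lambda(\beta_{n+1})\le8/l$.

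Put $\delta=8m/l$, and suppose that $\delta\le\delta_0$ for a small absolute constant $\delta_0$. At $z=\iota m$, the numbers $\ell_n=\log(T_n\omega_n)$, with $\ell_0=0$, satisfy
$$\ell_n=-\iota m\lambda_n+\alpha_n\ell_{n-1}+O(\delta^2+|\ell_{n-1}|^2).$$
Induction gives $|\ell_n|\le2\delta$. If $\iota=i$, it also gives $\operatorname{Re}\ell_n=O(\delta^2)$. Choose $m$ so that $\delta=\delta_0N^{-1/2}$ if $\iota=i$, and $\delta=\delta_0N^{-1}$ if $\iota=1$. Then $|p_{N+1}(\iota m)|\ge c$, and hence $\|Ax_{N+1}\|\ge cm$. □

## 4. Numerical values of the exponents

Table 1 lists the exponents for the three inertial parameters tested in [5] and for the largest one allowed there. The values of $\sigma$ come from numerical quadrature and are not used in any proof.

**Table 1.** Optimal exponents of Algorithm 2

| | $\alpha=0$ | $\alpha=0.1$ | $\alpha=0.2$ | $\alpha=\sqrt5-2$ |
|---|---|---|---|---|
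| $\rho(\alpha)$, class $\mathcal M$ | 2/3 | 0.647 | 0.622 | 0.612 |
| $\sigma(\alpha)$, class $\mathcal S$ | 4/3 | 1.354 | 1.382 | 1.395 |

**Remark 4.1.** Let $\{\alpha_n\}$ be admissible in Algorithm 1 and not identically zero. Then $\alpha_n\ge\alpha$ for some $\alpha>0$ and all large $n$. By Theorem 3.4, its worst-case residual on $\mathcal M$ is at least $cN^{-\rho(\alpha)}$ under every step size rule, and $\rho(\alpha)<\frac23$. The method without inertia attains $N^{-2/3}$. So once the steps are optimized, the advantage of inertia observed in [5] is reversed on $\mathcal M$. On $\mathcal S$, by Theorem 3.7, a constant inertial parameter gains a power of $N$.

**Remark 4.2.** The lower bounds of both theorems also hold for $w_1,\dots,w_N$, because $w_n$ is the point $x_{n+1}$ obtained with $\lambda_n=0$. In Theorem 3.4(i) they hold for $y_n$ as well, since $\|Ay_n\|\ge\|Aw_n\|$ for skew-symmetric $A$. They do not concern other algorithms: for instance, anchoring gives the residual $O(1/N)$ on monotone equations [16].

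**Remark 4.3.** The upper bounds are proved only for unconstrained affine problems. Unlike the schedule of [13], our schedules depend on $N$. We make no claim that these orders are attained for nonlinear or constrained problems.
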